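# The Value of Advance Notice in Healthcare Rationing with Dynamic Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaccines must often be allocated before it is known who can attend on later days. In the model of Ganesh, Ghosal, Prakash HV and Nimbhorkar, utilities shrink by a factor $\delta$ per day, and an algorithm sees either the current day or the whole future. We ask what $k\ge1$ days of truthful advance notice are worth. Under daily supplies and daily category quotas, with priorities within a factor $\Delta$ of each other, the best competitive ratio, deterministic or randomized, is
$$1+\Theta\Big(\min\Big\{\Delta\delta^{k+1},\ \frac{\delta^2}{1+(1-\delta)k}\Big\}\Big),$$
with absolute constants. Thus, when priorities are unrestricted, the loss decays only like $1/k$ despite exponential discounting. For $\delta\ge1/2$, this order is attained by re-optimizing the visible days every morning. For fixed $\delta$ and finite $\Delta$, that rule also attains the optimal leading constant as $k\to\infty$. If categories have overall quotas as well, then for fixed $\delta>1/2$ and finite $\Delta$ the best randomized ratio, without limits on running time, is $1+\Theta(1/k)$, even when all priorities are equal.

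## 1 Introduction

A vaccination centre has a limited stock each day, divides it among categories of recipients, and can serve only those who are able to attend. Serving a person today may be a mistake if she could also have come next week and someone else could not. Ganesh et al. [9] model this with utilities that are discounted by a factor $\delta$ each day. In their basic model, a flow computation gives an optimal allocation when all availability is known, and a greedy algorithm is $(1+\delta)$-competitive when only the current day is known.

An appointment system lies between these two settings: people announce their availability some $k$ days ahead. How much of the gap does this close?

Without discounting the question is vacuous, because an adversary can insert $k$ idle days after every working day. With discounting, the same padding turns $\delta$ into $\delta^{k+1}$, which suggests the answer $1+\delta^{k+1}$. We show that this is the exact deterministic ratio when priorities are equal or $k=1$, and that it is wrong in general. Agents of different priorities can form a chain of rescheduling that carries the effect of a distant day back to the present without any decay. The only cost to the adversary is that the chain itself produces utility, in proportion to its length. We determine the resulting trade-off up to absolute constants.

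### 1.1 Related Work

Rationing through reserve categories was developed by Pathak et al. [14] and by Aziz and Brandl [4]. We use the two dynamic models of [9]. To our knowledge, advance notice has not been studied in either of them. Online matching goes back to Karp et al. [10], and its vertex-weighted version to Aggarwal et al. [1]. Feng and Niazadeh [8] determine the optimal fractional ratio when the input arrives in a given number of batches. In our setting the number of days is unbounded and the visible window slides.

Rolling horizon procedures are classical for discounted decision processes; see Alden and Smith [2]. The error bounds there are additive and assume bounded rewards per period, so they do not give competitive ratios. For convex problems with switching costs, Lin et al. [11] show that the competitive ratio of receding horizon control need not improve with the window length $k$, whereas averaging over shifted fixed horizons gives $1+O(1/k)$. We show that in Model 1 the receding horizon rule itself has ratio $1+O(1/k)$ for fixed $\delta$.

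Several of our tools are known. Averaging over shifted blocks appears in [5,11]. Lemma 1 is a standard fact of discrete convex analysis [13]. The complementarity of agents and supply in Lemma 2 goes back to Shapley [15]. Lemma 4 follows the lattice argument of Topkis [16], and monotone prices were used for windowed matching by Ashlagi et al. [3].

### 1.2 Our Models

**Model 1.** There is a finite set $A$ of agents, a set of categories, and days $0,1,\dots,T$. Each day has a supply of doses and a quota for each category. Each agent is eligible for some categories and available on some days. An allocation serves each agent at most once, on an available day and through an eligible category, within the supplies and quotas. Agent $a$ has a priority $\alpha_a>0$, and serving her on day $t$ yields utility $u_t(a)=\alpha_a\delta^t$, where $0<\delta<1$. The goal is to maximize total utility. Days outside $[0,T]$ have no supply.

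**Model 2.** Each category also has an overall quota, which limits its use over all days together.

**Advance notice.** Priorities, eligibilities and overall quotas are known from the start. An algorithm with *$k$ days of notice* fixes the allocation of day $t$ knowing the supplies, daily quotas and availability of all days up to $t+k$. The online setting of [9] is the case $k=0$. We take reported availability to be truthful. Our lower bounds hold even if everything except availability is known from the start.

Let $\mathrm{OPT}$ be the offline optimum and $\mathrm{ALG}$ the utility of the algorithm. The algorithm is $R$-competitive if $\mathrm{OPT}\le R\cdot\mathbb E[\mathrm{ALG}]$ on every instance. For $\Delta\in[1,\infty]$, consider the instances of Model 1 with $\alpha_{\max}/\alpha_{\min}\le\Delta$. Let $R_{\rm det}$ and $R_{\rm rand}$ be the infima of the ratios achievable on them by deterministic and randomized algorithms. Throughout,
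$$E=\Delta\delta^{k+1},\qquad H=\frac{\delta^2}{1+(1-\delta)k}.$$

### 1.3 Our Contributions

**Theorem 1.** *In Model 1, for all $\delta\in(0,1)$, $k\ge1$ and $\Delta\in[1,\infty]$,*
$$\tfrac1{148}\min\{E,H\}\ \le\ R_{\rm rand}-1\ \le\ R_{\rm det}-1\ \le\ \min\{E,15H\}.$$
*Moreover:*

*(i) Both ratios equal $1+(1-o(1))E$ whenever $E/H\to0$. In particular, this holds when $\delta$ and $\Delta<\infty$ are fixed and $k\to\infty$.*

*(ii) If $\Delta=1$ or $k=1$, then $R_{\rm det}=1+\delta^{k+1}$.*

The upper bounds come from two deterministic polynomial-time algorithms. Algorithm 1 computes an optimal plan for the visible days and carries out its first day.

**Theorem 2.** *In Model 1, for every $k\ge0$ and any tie-breaking, Algorithm 1 has competitive ratio at most*
$$1+\min\Big\{\Delta\delta^{k+1},\ \delta,\ \frac{3\delta}{(1-\delta)(k+1)}\Big\}.$$
*For $k=1$, its ratio is also at most $1+\delta^2$.*

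For $\delta\ge1/2$ this has the optimal order. For smaller $\delta$, Algorithm 2 gains the remaining factor $\delta$ by re-planning less often.

**Theorem 3.** *In Model 1, for $\delta\le1/2$ and $k\ge1$, Algorithm 2 has competitive ratio at most $1+15\delta^2/(k+1)$.*

One family of instances gives the lower bound in both regimes.

**Theorem 4.** *In Model 1, for $k\ge1$ and every integer $n\ge2$,*
$$R_{\rm rand}\ \ge\ 1+\frac{(1-1/n)^2}{1/E+9n^2/H}.$$

In Model 1, the slow decay requires a priority spread exponential in $k$. With overall quotas, a growing supply has the same effect.

**Theorem 5.** *Consider Model 2 with $k\ge1$.*

*(i) If $\alpha_{\max}/\alpha_{\min}\le\Delta<\infty$, a randomized algorithm, not necessarily polynomial-time, achieves*
$$\mathbb E[\mathrm{ALG}]\ge\Big(1-\frac{(1+\Delta)\delta}{(1-\delta)(k+1)}\Big)\mathrm{OPT}.$$

*(ii) If $\delta>1/2$, every randomized algorithm has ratio at least $1+\frac{2\delta-1}{14(1+(1-\delta)k)}$, even with equal priorities.*

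## 2 Prices for the Offline Problem in Model 1

The sets of agents that can be served together on day $t$ are the independent sets of a matroid $\mathcal I_t$, namely a transversal matroid truncated at the daily supply. Let $r_t$ be its rank function. An allocation is a family of disjoint sets $N_t\in\mathcal I_t$. Our competitive analysis for Model 1 uses nothing else, so it applies to arbitrary daily matroids.

For a set $S$ of days and $X\subseteq A$, let $W_S(X)$ be the largest utility obtainable by serving agents of $X$ on days of $S$. For a vector $y$, write $y(X)=\sum_{a\in X}y_a$. The symbols $\wedge$ and $\vee$ denote coordinatewise minimum and maximum. For *prices* $y\in[0,\infty]^A$, define
$$\pi_t(y)=\max_{I\in\mathcal I_t}\sum_{a\in I}(u_t(a)-y_a)=\int_0^\infty r_t(\{a:u_t(a)-y_a>\lambda\})\,d\lambda .$$
The second equality follows from the matroid greedy algorithm. The function $\pi_t$ is nonincreasing.

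Edmonds [7] proved that the intersection of the independence polytopes of two matroids is integral. Apply this to the direct sum of the daily matroids and the partition matroid that allows each agent once. Dualizing the latter constraints gives
$$W_S(X)=\min_y\Big(y(X)+\sum_{t\in S}\pi_t(y)\Big).\tag{1}$$
We may take $y=\infty$ outside $X$. An allocation $N$ and prices $y$ are both optimal in (1) if and only if

* **(C1)** $y_a=0$ for every $a\in X$ not served by $N$, and
* **(C2)** $N_t$ attains the maximum defining $\pi_t(y)$, for every $t\in S$.

**Lemma 1.** *For all prices $x,y$ and every real $\Omega\ge0$,*
$$\pi_t\big(x\wedge(y+\Omega)\big)+\pi_t\big((x-\Omega)\vee y\big)\le\pi_t(x)+\pi_t(y).$$
*In particular, taking $\Omega=0$, the function $\pi_t$ is submodular.*

*Proof.* Let $P(\lambda)=\{a:u_t(a)-x_a>\lambda\}$, and define $Q(\lambda)$ from $y$ in the same way. The first term on the left equals $\int_0^\infty r_t(P(\lambda)\cup Q(\lambda+\Omega))\,d\lambda$. The second is at most
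$$\int_0^\Omega r_t(Q(\lambda))\,d\lambda+\int_0^\infty r_t(P(\lambda)\cap Q(\lambda+\Omega))\,d\lambda .$$
Add these and use the submodularity of $r_t$. ∎

The next lemma bounds the effect of unseen days on the marginal value of an agent.

**Lemma 2.** *Let $c\le e$ be days, and put $F=W_{(c,\infty)}$, $F_0=W_{(c,e]}$ and $G=F-F_0$. For $a\notin Y\subseteq A$,*
$$0\le G(Y+a)-G(Y)\le\alpha_{\max}\delta^{e+1}.$$
*If $e=c+1$, the upper bound improves to $\alpha_a\delta^{c+2}$.*

*Proof.* For the lower bound, let $x$ and $y$ be optimal prices for $F(Y+a)$ and $F_0(Y)$. In (1), use $x\vee y$ for $F(Y)$ and $x\wedge y$ for $F_0(Y+a)$. The linear terms sum to at most $x(Y+a)+y(Y)$. Apply submodularity on the days in $(c,e]$, and $\pi_t(x\vee y)\le\pi_t(x)$ on later days. This gives $F(Y)+F_0(Y+a)\le F(Y+a)+F_0(Y)$.

For the upper bound, let $\Omega=\alpha_{\max}\delta^{e+1}$, and let $x$ and $y$ be optimal for $F(Y)$ and $F_0(Y+a)$. Use $p=x\wedge(y+\Omega)$ for $F(Y+a)$ and $q=(x-\Omega)\vee y$ for $F_0(Y)$. On $Y$ we have $p+q=x+y$, and also $p_a\le y_a+\Omega$. For $t>e$ we have $\pi_t(p)=\pi_t(x)$, because the two vectors differ only where both are at least $\Omega$, which bounds every utility on day $t$. Lemma 1 now gives
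$$F(Y+a)+F_0(Y)\le F(Y)+F_0(Y+a)+\Omega .$$

Finally, let $e=c+1$ and write $v=u_e$. We must show $G(Y+a)-G(Y)\le\delta v(a)$. Let $N$ attain $F(Y+a)$, and let $I\in\mathcal I_e$ attain $F_0(Y)$. If $a\notin N_e$, then deleting $a$ from $N$ shows $F(Y+a)-F(Y)\le\delta v(a)$, which suffices. If $I+a$ is independent, then $F_0(Y+a)-F_0(Y)\ge v(a)\ge F(Y+a)-F(Y)$, which also suffices.

Otherwise, let $C$ be the circuit in $I+a$. The set $C-a$ spans $a$ and $N_e-a$ does not. Hence some $a'\in C-a$ lies outside the span of $N_e-a$. Delete $a$ from $N$ and serve $a'$ on day $e$, cancelling any later assignment of $a'$. This shows
$$F(Y+a)-F(Y)\le v(a)-(1-\delta)v(a')=\delta v(a)+(1-\delta)\big(v(a)-v(a')\big).$$
Since $I+a-a'$ is independent, $F_0(Y+a)-F_0(Y)\ge\max\{0,v(a)-v(a')\}$. Subtracting completes the proof. ∎

**Lemma 3.** *Let $s\le c\le e$. Suppose an allocation attaining $W_{[s,e]}(X)$ serves the set $K$ on days $s,\dots,c$, with utility $U$. Then*
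$$W_{[s,\infty)}(X)\le U+W_{(c,\infty)}(X\setminus K)+\omega(K),$$
*where $\omega_a=\alpha_{\max}\delta^{e+1}$. If $e=c+1$, we may instead take $\omega_a=\alpha_a\delta^{c+2}$.*

*Proof.* Let an allocation attaining $W_{[s,\infty)}(X)$ serve $K'$ on days $s,\dots,c$, with utility $U'$. In the notation of Lemma 2,
$$W_{[s,\infty)}(X)=U'+F_0(X\setminus K')+G(X\setminus K')\le U+F_0(X\setminus K)+G(X\setminus K').$$
By that lemma, $G(X\setminus K')\le G(X)\le G(X\setminus K)+\omega(K)$. ∎

## 3 Algorithms for Model 1

### 3.1 Online Algorithm for Model 1

*Outline of the Algorithm:* Each morning we solve the offline problem on the visible days, using the flow algorithm of [9]. Only the first day of the solution is binding.

> **Algorithm 1: Daily re-planning**
>
> For each day $s$:
> 1. Let $A_s$ be the set of agents not yet served.
> 2. Compute a plan $(P^s_s,\dots,P^s_{s+k})$ attaining $W_{[s,s+k]}(A_s)$.
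> 3. Serve $M_s=P^s_s$.

For the analysis, we start the algorithm on day $-k$ and let it run past day $T$. The extra days have no supply, so the output is unchanged. Let $d(a)$ be the day on which agent $a$ is served, if there is one.

### 3.2 Charging scheme

Lemma 3 will give the bound that depends on $\Delta$. A bound independent of $\Delta$ needs another argument, because the plan for each day is revised $k$ times and the losses might accumulate. We control them with prices that never fall.

**Lemma 4.** *There are optimal prices $y^s$ for $W_{[s,s+k]}(A_s)$, finite exactly on $A_s$, such that $y^s\le y^{s+1}$ for all $s\ge-k$.*

*Proof.* Start with any optimal $y^{-k}$. Given $y^s$, obtain $y$ by raising its coordinates in $M_s$ to $\infty$. The remaining plan $(P^s_t)_{t>s}$ and $y$ satisfy (C1) and (C2) for the agents $A_{s+1}$. So $y$ minimizes the submodular function
$$D(x)=x(A_{s+1})+\sum_{t=s+1}^{s+k}\pi_t(x).$$
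Let $x$ minimize $D+\pi_{s+k+1}$. Then
$$D(x\vee y)\le D(x)+D(y)-D(x\wedge y)\le D(x).$$
Also $\pi_{s+k+1}(x\vee y)\le\pi_{s+k+1}(x)$. Hence we may take $y^{s+1}=x\vee y$. ∎

By (C2), the utility earned on day $t$ is
$$u_t(M_t)=y^t(M_t)+\pi_t(y^t).\tag{2}$$

The following lemma is the main step. Within any window, all the revisions together cost at most what the agents of a comparison allocation would be worth on the first day after the window.

**Lemma 5.** *Fix a day $s$, and let $N$ be any allocation of agents of $A_s$ to days $s,\dots,s+k$. Then*
$$\sum_{t=s}^{s+k}u_t(M_t)\ \ge\ \sum_{t=s}^{s+k}\big(1-\delta^{s+k+1-t}\big)\,u_t(N_t).$$

*Proof.* Put $c=s+k$ and $\theta_t=1-\delta^{c+1-t}$. Sums over $t$ range over $[s,c]$. Split $A_s$ into the *early* agents $K=M_s\cup\dots\cup M_c$ and the *late* agents $L=A_{c+1}$. For $\tau\in[s,c]$, let $z^\tau$ be $y^\tau$ with its coordinates in $L$ replaced by $0$.

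*Step 1: late agents have low prices.* Let $a\in L$. Either the plan of day $c$ omits $a$, and $y^c_a=0$ by (C1), or it serves her after day $c$, and $y^c_a\le\alpha_a\delta^{c+1}$ by (C2). As prices never fall, $u_t(a)-y^t_a\ge\theta_tu_t(a)$ for all $t\in[s,c]$. Outside $L$, the vectors $y^t$ and $z^t$ agree. Every member of a set attaining $\pi_t(z^t)$ contributes a nonnegative amount, so evaluating this set at $y^t$ gives
$$\pi_t(y^t)\ge\theta_t\,\pi_t(z^t).\tag{3}$$

*Step 2: each decrease is charged to early agents.* Let $s\le\tau<t\le c$, and put $x=y^\tau\vee z^{\tau+1}$. This vector equals $y^\tau$ on $L$ and $y^{\tau+1}$ elsewhere. Also $y^\tau\wedge z^{\tau+1}=z^\tau$. By submodularity, and since $P^\tau_t$ attains $\pi_t(y^\tau)$,
$$\pi_t(z^\tau)-\pi_t(z^{\tau+1})\le\pi_t(y^\tau)-\pi_t(x)\le\sum_{a\in P^\tau_t\cap K}\big(y^{\tau+1}_a-y^\tau_a\big).$$
For fixed $\tau$, an agent $a\in K$ belongs to at most one set $P^\tau_t$ with $t>\tau$, and only if $\tau<d(a)$. Summing over all pairs $\tau<t$ therefore gives
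$$\sum_t\big(\pi_t(z^s)-\pi_t(z^t)\big)\le\sum_{a\in K}\big(y^{d(a)}_a-y^s_a\big).\tag{4}$$
Each term on the left is nonnegative, so (4) still holds when the term for day $t$ is multiplied by $\theta_t$.

*Step 3: comparison with $N$.* By (2), (3) and (4),
$$\sum_tu_t(M_t)\ \ge\ \sum_{a\in K}y^{d(a)}_a+\sum_t\theta_t\pi_t(z^t)\ \ge\ y^s(K)+\sum_t\theta_t\pi_t(z^s).$$
Now $\pi_t(z^s)\ge u_t(N_t)-z^s(N_t)$, and $\sum_t\theta_tz^s(N_t)\le z^s(A_s)=y^s(K)$. The lemma follows. ∎

*Proof (of Theorem 2).* Apply Lemma 3 on each day $s$ with $X=A_s$, $c=s$ and $e=s+k$. The inequalities telescope, so $\mathrm{OPT}-\mathrm{ALG}$ is at most the sum of $\omega_a$ over the served agents. An agent served on day $s$ has $\omega_a\le\Delta\delta^{k+1}u_s(a)$, and for $k=1$ we may take $\omega_a=\delta^2u_s(a)$. This proves the bounds $1+\Delta\delta^{k+1}$ and $1+\delta^2$.

Next, let $N$ be an optimal offline allocation. An agent whom the algorithm never serves has price $0$ on day $T+1$ by (C1), and hence on all earlier days. A served agent $a\in A_t$ has $y^t_a\le y^{d(a)}_a$. So (2) gives
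$$\sum_tu_t(N_t\cap A_t)\le\sum_t\big(\pi_t(y^t)+y^t(N_t\cap A_t)\big)\le\mathrm{ALG}.$$
An agent in $N_t\setminus A_t$ was served by the algorithm before day $t$. As in [9], she charges herself with factor at most $\delta$. Thus $\mathrm{OPT}\le(1+\delta)\mathrm{ALG}$.

For the last bound, put $\sigma=\delta/(1-\delta)$. For each $s\in[-k,T]$, apply Lemma 5 to the sets $N_t\cap A_s$, and add the inequalities. The left sides sum to $(k+1)\mathrm{ALG}$.

Consider $a\in N_t$. The coefficients of day $t$ in the $k+1$ windows containing it sum to $\sum_{j=1}^{k+1}(1-\delta^j)\ge k+1-\sigma$. The agent is missing from such a window only if $d(a)<s\le t$. With $j=t-d(a)$, there are at most $j$ of these windows, and the missing terms total at most
$$j\,u_t(a)=j\delta^j\,u_{d(a)}(a)\le(\delta+\dots+\delta^j)\,u_{d(a)}(a)\le\sigma\,u_{d(a)}(a).$$
Hence $(k+1)\mathrm{ALG}\ge(k+1-\sigma)\mathrm{OPT}-\sigma\,\mathrm{ALG}$. Using $\mathrm{OPT}\le2\,\mathrm{ALG}$, we conclude that
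$$\mathrm{OPT}-\mathrm{ALG}\le\frac{\sigma(\mathrm{OPT}+\mathrm{ALG})}{k+1}\le\frac{3\sigma}{k+1}\,\mathrm{ALG}.\qquad∎$$

### 3.3 Online Algorithm for Steep Discounting

*Outline of the Algorithm:* We work in phases. Each phase plans one day beyond its own end, so that the stronger form of Lemma 3 applies. The end is chosen to make the error small. Let $h=\lceil k/2\rceil$.

> **Algorithm 2: Re-planning in phases**
>
> Set $s=0$ and $X=A$. For $j=0,1,\dots$, until all days are allocated:
> 1. Choose $c\in[jh,(j+1)h-1]$ minimizing the score $\sum_{t=s}^c\delta^{c+2-t}\,W_{\{t\}}(X)$.
> 2. Compute a plan attaining $W_{[s,c+1]}(X)$ and follow it on days $s,\dots,c$.
> 3. Remove the served agents from $X$ and set $s=c+1$.

At the start of phase $j$ we have $(j-1)h+1\le s\le jh$. Since $2h\le k+1$, every day up to $(j+1)h$ is visible, so the algorithm is well defined.

*Proof (of Theorem 3).* Apply Lemma 3 to each phase, with $\omega_a=\alpha_a\delta^{c+2}$, and telescope. Each $\omega_a$ is at most $\delta^2$ times the utility earned from $a$. Thus $\mathrm{OPT}\le(1+\delta^2)\mathrm{ALG}$.

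The error $\omega(K)$ of a phase is also at most the chosen score, and hence at most the average of the $h$ candidate scores. As $W_{\{t\}}(X)\le\pi_t(0)$,
$$\mathrm{OPT}-\mathrm{ALG}\le\frac1h\sum_{c\ge0}\sum_{t\le c}\delta^{c+2-t}\pi_t(0)=\frac{\delta^2}{h(1-\delta)}\sum_t\pi_t(0).$$
Choose a set attaining $\pi_t(0)$ for each day, and serve each agent on the first day whose set contains her. This allocation keeps at least a fraction $1-\delta$ of each agent's contribution to $\sum_t\pi_t(0)$. So this sum is at most $\mathrm{OPT}/(1-\delta)$. Using $\delta\le1/2$ and $h\ge(k+1)/3$,
$$\mathrm{OPT}-\mathrm{ALG}\le\frac{\delta^2(1+\delta^2)}{h(1-\delta)^2}\,\mathrm{ALG}\le\frac{15\delta^2}{k+1}\,\mathrm{ALG}.\qquad∎$$

### 3.4 Tight example for the Online Algorithms

A *slot* is a category with quota $1$ on one day and quota $0$ on all other days. In our instances, the supply of a day equals its number of slots, so an allocation is a matching of agents to slots.

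Several agents compete for a single dose on day $0$. Each can instead take a later slot. Its occupant then moves to an earlier slot, whose occupant moves to a later one, and so on until day $k+1$. The priorities make the gains and losses of these moves cancel exactly. One of the chains is blocked at its far end, and on day $0$ the algorithm cannot see which.

*Proof (of Theorem 4).*

**Parameters.** Let $b$ and $h$ be the least positive integers with $\delta^b\le1/n$ and $\delta^h\le1/2$. Then $\delta^{-b}<n/\delta$ and $\delta^{-h}<2/\delta$. Bernoulli's inequality gives $1/h\le2(1-\delta)$. Put
$$\varepsilon=\max\big\{\delta^{k+1},\ \min\{(1-1/n)E,\ H/n\}\big\}\le\delta^2 .$$
Let $\ell_0$ be the largest integer with $\delta^{\ell_0}\ge\varepsilon$, and put $\beta=\delta^{\ell_0}$. Then $2\le\ell_0\le k+1$ and $\varepsilon\le\beta<\varepsilon/\delta$. Choose days $\ell_0<\dots<\ell_m=k+1$ with consecutive gaps at most $h$, where
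$$m=\lceil(k+1-\ell_0)/h\rceil\le1+2(1-\delta)k .$$
If $m\ge1$, then $\varepsilon>\delta^{k+1}$. In that case $\varepsilon\le(1-1/n)E$ and $\varepsilon\le\delta^2/n<\delta^{b+1}$, so $\ell_0>b$.

**A chain.** A chain has slots $L_0,\dots,L_m$ on days $\ell_0,\dots,\ell_m$, and a slot $U_q$ on day $\ell_{q-1}-b$ for each $1\le q\le m$. Put
$$j_q=\ell_q-\ell_{q-1}+b,\qquad D_q=\varepsilon(\delta^{-j_q}-1),\qquad B_q=\frac{\delta^bD_q}{1-\delta^b}.$$
Since $j_q\ge b$, we have $B_q\ge\varepsilon$. The agents are a root and, for $1\le q\le m$, agents $f_q$ and $g_q$.

| Agent | Priority | Usable slots, with utilities |
|---|---|---|
| root | $1$ | $L_0$: $\beta$ |
| $f_q$ | $\varepsilon\delta^{-\ell_q}(1-\delta^{j_q})/(1-\delta^b)$ | $L_{q-1}$: $B_q$; $\ U_q$: $B_q+D_q$ |
| $g_q$ | $\varepsilon\delta^{-\ell_q}$ | $U_q$: $D_q+\varepsilon$; $\ L_q$: $\varepsilon$ |

The priorities of $f_q$ and $g_q$ lie between $\varepsilon\delta^{-\ell_0-1}>1$ and $\varepsilon\delta^{-k-1}/(1-1/n)\le\Delta$.

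This chain is *open*. In a *closed* chain, the one agent who could use $L_m$ is unavailable on day $k+1$. Put $V=\sum_q(B_q+D_q+\varepsilon)$. We claim:

1. Without its root, a chain of either kind has optimum $V$.
2. With its root, an open chain has optimum $V+\beta$.
3. With its root, a closed chain has optimum at most $V+\beta-\varepsilon$.

The value $V$ is attained by matching each $f_q$ to $L_{q-1}$ and each $g_q$ to $U_q$. The value $V+\beta$ is attained by matching the root to $L_0$, each $f_q$ to $U_q$, and each $g_q$ to $L_q$.

For the upper bounds, label the agents and slots as follows.

| | root | $f_q$ | $g_q$ | $U_q$ | $L_q$, $q<m$ | $L_m$ |
|---|---|---|---|---|---|---|
| either kind | $\beta$ | $B_q$ | $\varepsilon$ | $D_q$ | $0$ | $0$ |
| closed | $\beta-\varepsilon$ | $B_q-\varepsilon$ | $0$ | $D_q+\varepsilon$ | $\varepsilon$ | $0$ |

In each row the labels are nonnegative, and the labels of every usable agent–slot pair sum to its utility. So the total of the labels bounds every matching. The first row totals $V+\beta$, or $V$ without the root. The second totals $V+\beta-\varepsilon$. This proves the claims.

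**The instance.** Take $n$ disjoint chains and add one slot on day $0$, usable only by the roots. Close one chain, chosen uniformly at random. Put $Z=1+nV+(n-1)\beta$.

If the root of the closed chain receives the dose of day $0$, the best attainable utility is $Z$. If another root receives it, the utility is at most $Z-\varepsilon$. The same bound holds if nobody receives it, since $\beta\le1$. Thus $\mathrm{OPT}=Z$. The $n$ instances agree on days $0,\dots,k$, so on one of them
$$\mathbb E[\mathrm{ALG}]\le Z-(1-1/n)\varepsilon .$$

Finally, $B_q+D_q\le2D_q$ and $j_q\le h+b$. Hence $B_q+D_q+\varepsilon\le2\varepsilon\delta^{-j_q}\le4n\varepsilon/\delta^2$, and
$$Z\le1+\frac{4n^2m\varepsilon}{\delta^2}+\frac{n\varepsilon}{\delta}\le1+\frac{8n^2\varepsilon}{H}.$$
Since $1/\varepsilon\le\frac1{(1-1/n)E}+\frac nH$, we obtain
$$R_{\rm rand}-1\ge\frac{(1-1/n)\varepsilon}{Z}\ge\frac{1-1/n}{1/\varepsilon+8n^2/H}\ge\frac{(1-1/n)^2}{1/E+9n^2/H}.\qquad∎$$

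*Proof (of Theorem 1).* The lower bound is Theorem 4 with $n=2$, and Theorem 2 gives $R_{\rm det}-1\le E$. For $\delta\le1/2$, Theorem 3 gives $R_{\rm det}-1\le15H$. For $\delta\ge1/2$, put $x=(1-\delta)(k+1)$. Theorem 2 gives
$$R_{\rm det}-1\le\delta\min\{1,3/x\}\le\frac{4\delta}{1+x}\le8H .$$

If $E/H\to0$, Theorem 4 gives $\liminf\,(R_{\rm rand}-1)/E\ge(1-1/n)^2$ for every $n$. This proves (i).

The upper bound in (ii) is in Theorem 2. For the lower bound, we stretch the two-day example of [9]. There is one dose on day $0$ and one on day $k+1$. Two agents of priority $1$ are available on day $0$. Only the agent whom the algorithm serves, if any, is available on day $k+1$. If it serves someone, then $\mathrm{ALG}=1$ and $\mathrm{OPT}=1+\delta^{k+1}$. Otherwise $\mathrm{ALG}=0<\mathrm{OPT}$. ∎

## 4 Online Algorithm for Model 2

*Outline of the Algorithm:* Divide the days into blocks of length $k+1$, with a uniformly random offset. For a day $t$, let $t^+$ be the first day of the next block. Give an assignment of agent $a$ on day $t$ the penalty $\omega=(\alpha_a+\alpha_{\max})\delta^{t^+}$. At the start of each block, choose an allocation for that block which maximizes utility minus penalties, subject to the remaining agents and quotas. Follow it throughout the block.

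### 4.1 Charging scheme

*Proof (of Theorem 5(i)).* Let $M$ be the output, and let $N$ be a fixed optimal allocation. Go through $M$ in chronological order. For an assignment of agent $a$ through category $\kappa$, do the following.

1. Delete the assignment of $a$ from $N$, if it lies in a later block.
2. Delete from $N$ one further, not yet deleted, assignment through $\kappa$ in a later block, if one exists.

The deleted utility is at most the penalty of the assignment being processed. So the surviving set $N'$ satisfies $u(N')\ge u(N)-\omega(M)$.

The survivors in any block were a feasible choice for the algorithm. Indeed, their agents had not been served in earlier blocks. If some survivor uses $\kappa$, then each use of $\kappa$ by $M$ in an earlier block deleted a distinct use of $\kappa$ by $N$. So the survivors also fit within the remaining overall quota. Therefore
$$u(M)-\omega(M)\ge u(N')-\omega(N')\ge u(N)-\omega(M)-\omega(N),$$
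which says that $\mathrm{ALG}\ge\mathrm{OPT}-\omega(N)$.

An assignment on day $t$ has penalty at most $(1+\Delta)\delta^{t^+-t}$ times its utility, and $t^+-t$ is uniform on $\{1,\dots,k+1\}$. Taking expectations proves the claim. ∎

### 4.2 Tight Example

A *splitter* for days $t<t'$ has two agents $a,a'$ and two categories $\kappa,\kappa'$ of its own, each with overall quota $1$.

* Category $\kappa$ has daily quota $1$ on days $t$ and $t'$. Category $\kappa'$ has daily quota $1$ on day $t'$. Their other daily quotas are $0$.
* Agent $a$ is eligible for both categories and available on both days. Agent $a'$ is eligible only for $\kappa$ and available only on day $t'$.

A splitter can take one dose on day $t$, or up to two doses on day $t'$, but it cannot take doses on both days.

*Proof (of Theorem 5(ii)).* All priorities are $1$. Put $t_0=0$. For $q\ge1$, let $t_q$ be the largest integer $t$ with $\delta^{t-1}\ge2^{1-q}$. Then $t_1=1$, the sequence is strictly increasing because $\delta>1/2$, and
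$$2\delta\le2^q\delta^{t_q}<2\qquad(q\ge1).$$
Let $m$ be the largest index with $t_m\le k$, and redefine $t_{m+1}=k+1$. Then $2\delta\le2^{m+1}\delta^{t_{m+1}}<4$. From $\delta^k<2^{1-m}$ we get
$$m<1+k\log_2(1/\delta)\le1+2(1-\delta)k .$$

Day $t_q$ has supply $2^q$ for $0\le q\le m+1$, and other days have none. For each $0\le q\le m$, there are $2^q$ splitters for days $t_q,t_{q+1}$. The whole supply is worth
$$S=\sum_{q=0}^{m+1}2^q\delta^{t_q}\le2m+5\le7\big(1+(1-\delta)k\big).$$
Call this instance *open*. In the *closed* instance, nobody is available on day $k+1$.

In the closed instance, sending every splitter to its earlier day uses all doses up to day $k$. So an algorithm that leaves the dose of day $0$ unused loses at least $1$.

In the open instance, sending every splitter to its later day gives $S-1$. Give each dose of day $t_q$ the weight $2^{-q}$, so that the total weight is $m+2$. A splitter for days $t_q,t_{q+1}$ takes weight at most $2^{-q}$, so every allocation leaves weight at least $1$ unused. If the dose of day $0$ is used, the unused doses are therefore worth at least $2\delta$, and the algorithm loses at least $2\delta-1$.

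The two instances look the same on day $0$, and the algorithm makes one of the two choices with probability at least $1/2$. On one of them its expected loss is thus at least $(2\delta-1)/2$, while $\mathrm{OPT}\le S$. ∎

## 5 Conclusion

We determined the value of advance notice in Model 1 up to absolute constants in the loss, for every discount factor, notice period $k\ge1$ and priority spread. A bounded spread makes the loss decay exponentially. An unbounded spread slows the decay to $1/k$, and so do overall quotas when $\delta>1/2$.

The sharp constant in the $1/k$ regime remains open. We also do not know whether daily re-planning has the optimal dependence on $\delta$ as $\delta\to0$, or how the loss in Model 2 decays for $\delta\le1/2$. Finally, advance notice may give agents a reason to hide later availability, and our results make no claim about such incentives.

## References

1. G. Aggarwal, G. Goel, C. Karande, A. Mehta. Online vertex-weighted bipartite matching and single-bid budgeted allocations. SODA, 2011.
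2. J. M. Alden, R. L. Smith. Rolling horizon procedures in nonhomogeneous Markov decision processes. *Operations Research* 40, 1992.
3. I. Ashlagi, M. Burq, C. Dutta, P. Jaillet, A. Saberi, C. Sholley. Edge weighted online windowed matching. EC, 2019.
4. H. Aziz, F. Brandl. Efficient, fair, and incentive-compatible healthcare rationing. arXiv:2102.04384, 2021.
5. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* 41, 1994.

<!-- -->

7. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
8. Y. Feng, R. Niazadeh. Batching and optimal multi-stage bipartite allocations. ITCS, 2021.
9. A. Ganesh, P. Ghosal, V. Prakash HV, P. Nimbhorkar. Fair healthcare rationing to maximize dynamic utilities. arXiv:2303.11053, 2023.
10. R. M. Karp, U. V. Vazirani, V. V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC, 1990.
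11. M. Lin, Z. Liu, A. Wierman, L. L. H. Andrew. Online algorithms for geographical load balancing. International Green Computing Conference, 2012.

<!-- -->

13. K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
14. P. A. Pathak, T. Sönmez, M. U. Ünver, M. B. Yenmez. Fair allocation of vaccines, ventilators and antiviral treatments: leaving no ethical value behind in health care rationing. EC, 2021.
15. L. S. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly* 9, 1962.
16. D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research* 26, 1978.
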